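# Convex sets with prescribed higher-order contingent and adjacent sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine which pairs of sets occur as the $m$th-order contingent and adjacent sets of a convex subset of a separable Banach space, for every order and every choice of directions. For finite-dimensional convex sets with nonempty interior and a nonzero first direction, we also determine which pairs can occur simultaneously at the orders $1,\dots,m$. We then characterize the higher-order cone-directed contingent derivatives of cone-convex mappings between separable Banach spaces, assuming a solid cone, a pseudo-Lipschitz condition and a nonzero first direction in the domain.

*MSC:* 49J53; 52A05; 90C46

*Keywords:* Higher-order contingent set; Higher-order adjacent set; Convex set; Cone-convex set-valued mapping

## 1. Introduction

The contingent and adjacent cones of a convex set coincide, and the sets obtained in this way are exactly the closed convex cones. This fact lets separation theorems enter first-order optimality conditions and duality. It is natural to ask what replaces it at higher orders.

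Higher-order tangent sets go back to Hoffmann and Kornstaedt [7]; see also [1,6,11]. In [8], Li, Teo and Yang proved that the $m$th-order contingent and adjacent sets of a convex set $K$ at $x$ are equal and convex when all the directions belong to $K-x$. In [9], they built a higher-order Mond–Weir duality theory for set-valued optimization on this result.

For other directions, less is known. Cominetti [3] and Bonnans and Shapiro [2, Proposition 3.34] showed that a second-order tangent set $A$ of a convex set $K$ in a tangent direction $v$ satisfies

$$A+R\subset A\subset R,\qquad\text{where } R=T_{T_K(x)}(v).\tag{1}$$

In [2, Section 3.2], examples show that the contingent set can differ from the adjacent set and can be nonconvex. In [5], Gfrerer, Ye and Zhou developed optimality conditions which accommodate nonconvex second-order tangent sets. We know of no description of the sets that actually occur, even at order two.

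In this paper, we give such a description in separable Banach spaces, for all orders and directions, with the contingent and adjacent sets prescribed together. At order two, it shows that (1) is the only restriction on the closed set $A$: a nonempty closed set is a second-order contingent set of a convex set in a direction $v\ne0$ exactly when

$$A+\mathbb Rv\subset A\quad\text{and}\quad A+\lambda A\subset A\quad\forall\lambda\geqslant0 .$$

From order three on, if the later directions may be chosen, the second condition is replaced by the requirement that $A$ lie in the closed span of its recession cone. In particular, a third-order contingent set of a convex subset of a Hilbert space can be disconnected. For convex sets with nonempty interior in finite dimensions and a nonzero first direction, we also find all the relations between tangent sets of different orders.

Our constructions place different data at widely separated scales. This device is familiar from counterexamples such as those in [2] and from O'Neil's construction of a measure with many tangent measures [10]. The difficulty here is to show that taking the convex hull creates no unwanted tangent vectors. This is done in Lemma 3.1.

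The paper has four further sections. In Section 2, we recall the tangent sets and collect their elementary properties. In Section 3, we solve the problem for one order. In Section 4, we treat several orders simultaneously. In Section 5, we apply the results to contingent derivatives of $S$-convex set-valued mappings.

## 2. Preliminaries on higher-order tangent sets

Let $X$ be a real separable Banach space. We write $U$ for the closed unit ball, $\mathbb R_+=[0,\infty)$ and $d(x,\emptyset)=+\infty$. For a cone $R$, let $R^+$ be the set of continuous linear functionals that are nonnegative on $R$. For a closed set $A$, let

$$\operatorname{rec}A=\{r\in X\mid A+\mathbb R_+r\subset A\}.$$

This is a closed convex cone, and $\operatorname{rec}\emptyset=X$. We call $A$ *invariant* under $R$ if $A+R\subset A$. A *null sequence* is a sequence of positive numbers tending to $0$.

We take the origin as base point. Fix $m\geqslant2$ and $v_1,\dots,v_{m-1}\in X$, and put

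$$v_m=0,\qquad \gamma(h)=hv_1+\dots+h^{m-1}v_{m-1}.$$

**Definition 2.1** (*see [1]*). Let $0\in K\subset X$ and $1\leqslant j\leqslant m$. The $j$th-order contingent and adjacent sets of $K$ at $(0,v_1,\dots,v_{j-1})$ are the closed sets

$$T_K^{(j)}=\limsup_{h\to0^+}\frac{K-hv_1-\dots-h^{j-1}v_{j-1}}{h^j},\qquad T_K^{\flat(j)}=\liminf_{h\to0^+}\frac{K-hv_1-\dots-h^{j-1}v_{j-1}}{h^j}.$$

If $K$ is convex and all the $v_i$ vanish, both sets equal $\operatorname{cl}(\mathbb R_+K)$, which can be any closed convex cone. We therefore assume that some $v_i$ is nonzero, and we denote the first such vector by $v_p$.

For a null sequence $\sigma=\{h_n\}$, put

$$L_K^j(\sigma)=\{z\in X\mid d(\gamma(h_n)+h_n^jz,K)=o(h_n^j)\}.$$

Then

$$T_K^{(j)}-v_j=\bigcup_\sigma L_K^j(\sigma),\qquad T_K^{\flat(j)}-v_j=\bigcap_\sigma L_K^j(\sigma).\tag{2}$$

The next two propositions use the same convex combination argument as (1).

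**Proposition 2.1.** *Let $K$ be convex with $0\in K$, and let $\sigma$ be a null sequence.*

(i) *$L_K^j(\sigma)$ is closed and convex. If it is nonempty, then $0\in L_K^i(\sigma)$ for $i<j$.*

(ii) *$L_K^j(\sigma)+\mathbb R_+L_K^i(\sigma)\subset L_K^j(\sigma)$ for $i<j$.*

(iii) *For $j>p$, the sets $T_K^{(j)}$ and $T_K^{\flat(j)}$ are invariant under $R_K=\operatorname{cl}(\mathbb R_+K+\mathbb Rv_p)$. If $T_K^{(j)}\neq\emptyset$, then $v_p\in\operatorname{cl}(\mathbb R_+K)$.*

**Proof.** Part (i) holds because $d(\cdot,K)$ is convex and Lipschitz.

For (ii), take points $\gamma(h_n)+h_n^jz_n$ and $\gamma(h_n)+h_n^iz_n'$ of $K$ with $z_n\to z$ and $z_n'\to z'$. Let $\lambda\geqslant 0$. Their convex combination with weight $\lambda h_n^{j-i}$ on the second point is $\gamma(h_n)+h_n^j(z+\lambda z'+o(1))$.

For (iii), note that $L_K^p(\sigma)=\operatorname{cl}(\mathbb R_+K)-v_p$. If $L_K^j(\sigma)\ne\emptyset$, then $v_p\in\operatorname{cl}(\mathbb R_+K)$ by (i), so $L_K^p(\sigma)$ contains $K$ and $\pm v_p$. Now apply (ii) and (2). □

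**Proposition 2.2.** *Let $K$ be convex with $0\in K$ and $\operatorname{int}K\neq\emptyset$. If $z\in\operatorname{int}(T_K^{(j)}-v_j)$, then there is $\delta>0$ such that*

$$\gamma(h)+h^j(z+\delta U)\subset K$$

*along some null sequence. If $z\in\operatorname{int}(T_K^{\flat(j)}-v_j)$, such an inclusion holds for all small $h>0$.*

**Proof.** Let $e+2\rho U\subset K$ with $\rho>0$. Choose $\lambda>0$ such that $z-\lambda e$ belongs to the translated tangent set in question. Along a null sequence, or for all small $h$, respectively, $K$ contains points $y=\gamma(h)+h^j(z-\lambda e+o(1))$. Hence it contains

$$(1-\lambda h^j)y+\lambda h^j(e+2\rho U)=\gamma(h)+h^j(z+o(1)+2\lambda\rho U).$$

Take $\delta=\lambda\rho$. □

## 3. Prescribed tangent sets of one order

Let $R$ be a closed convex cone containing $\pm v_p$. Choose any $\xi\in X^*$ with $\xi(v_p)=1$, and put

$$\tau(s)=\xi(\gamma(s)),\qquad R_-=\{r\in R\mid\xi(r)\leqslant0\}.$$

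Since $X$ is separable, the set $\{\psi\in R^+\mid\|\psi\|\leqslant1\}$ has a weak\* dense sequence $\{\phi_k\}$. The functional $\phi=\sum_{k\geqslant1}2^{-k}\phi_k$ belongs to $R^+$ and has norm at most $1$. By the bipolar theorem, it is positive on $R\setminus(-R)$.

Suppose that we are given sets, possibly empty,

$$P(s)\subset\{y\in R\mid \xi(y)=\tau(s),\ \phi(y)\geqslant s^{m+1}\},\qquad0<s<1.\tag{3}$$

They generate the closed convex set

$$K=\operatorname{cl}\Big(\operatorname{conv}\Big(\{0\}\cup\bigcup_{0<s<1}P(s)\Big)+R_-\Big)\subset R.\tag{4}$$

Put $\alpha=1/(m+2)$ and $I(t)=[t^m,t^\alpha]$. The following lemma shows that, to exclude a tangent vector at scale $t$, it suffices to examine the generators with $s\in I(t)$.

**Lemma 3.1** (*Localization*). *Let $K$ be given by (3) and (4). Let $p<j\leqslant m$, $w\in\ker\xi$, $\varepsilon>0$ and $\Gamma(s)=\gamma(s)+s^jw$. Let $\sigma=\{t_n\}$ be a null sequence. Suppose that, for every large $n$, there is $\psi_n\in R^+$ with $\|\psi_n\|\leqslant1$ such that*

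$$\psi_n(y-\Gamma(s))-t_n^{\alpha/2}\|y-\Gamma(s)\|\geqslant\varepsilon s^j\qquad\forall s\in I(t_n),\ y\in P(s).\tag{5}$$

*Then $w\notin L_K^j(\sigma)$.*

**Proof.** Assume that $w\in L_K^j(\sigma)$. Write $\Gamma(s)=\sum_{i=p}^ms^ig_i$ and $N=R\cap(-R)$.

If some $g_i$ with $i\leqslant j$ lies outside $N$, let $q$ be the least such index. Since $K\subset R$, we have $d(\Gamma(t_n),R)=o(t_n^j)$. Discarding the terms in $N$ and dividing by $t_n^q$, we get $g_q\in R$. Hence $c:=\phi(g_q)>0$. If there is no such index, put $q=j$ and $c=\varepsilon$. In both cases $q>p$.

Fix a large $n$, and write $t=t_n$, $\eta=t^{\alpha/2}$ and $\chi=\psi_n+\eta\phi$. All implied constants below are independent of $n$. The functional $\chi\in R^+$ vanishes on $N$. Therefore

$$f(s):=\chi(\Gamma(s))+\varepsilon s^j=\sum_{i=q}^mc_is^i,\qquad c_q\geqslant c\eta,\quad c_i=O(1).$$

Since $\tau$ is a polynomial with lowest term $s^p$, near $0$ we have

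$$\Big(\frac{f'}{\tau'}\Big)'(s)=s^{q-p-1}\Big(\frac{q(q-p)}{p}\,c_q+O(s)\Big).$$

For large $n$, this is positive on $(0,t^\alpha]=(0,\eta^2]$, and so is $\tau'$. Thus $f'/\tau'$ increases from $0$ on this interval. Put $\kappa=f'(t)/\tau'(t)$. Then $0\leqslant\kappa=O(t)$, and $f-\kappa\tau$ attains its minimum over $[0,t^\alpha]$ at $t$. In particular,

$$\mu:=f(t)-\kappa\tau(t)\leqslant f(0)-\kappa\tau(0)=0.$$

Let $\ell=\chi-\kappa\xi$. We estimate $\ell(y)$ for $y\in P(s)$.

*Case 1:* $s<t^m$. Then $\ell(y)\geqslant-\kappa\tau(s)\geqslant\mu-O(t^{m+1})$.

*Case 2:* $s\in I(t)$. By (5), $\chi(y)\geqslant f(s)$. Hence $\ell(y)\geqslant f(s)-\kappa\tau(s)\geqslant\mu$.

*Case 3:* $s>t^\alpha$. By (3) and $\alpha(m+3/2)<1$,

$$\ell(y)\geqslant\eta s^{m+1}-O(t)\geqslant t^{\alpha(m+3/2)}-O(t)\geqslant0\geqslant\mu .$$

Moreover, $\ell(0)\geqslant\mu$ and $\ell\geqslant0$ on $R_-$. It follows that $\ell\geqslant\mu-O(t^{m+1})$ on $K$. On the other hand, $\ell(\Gamma(t))=\mu-\varepsilon t^j$ and $\|\ell\|\leqslant3$. Hence

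$$d(\Gamma(t),K)\geqslant\tfrac13\varepsilon t^j-O(t^{m+1}),$$

which contradicts $w\in L_K^j(\sigma)$. □

Call a sequence $\{s_k\}\subset(0,1)$ *sparse* if $s_{k+1}<s_k^{m/\alpha}$ for all $k$. Each interval $I(t)$ then contains at most one $s_k$. There are also arbitrarily small $t$ for which it contains none: take $t^\alpha$ slightly smaller than some $s_k$.

**Proposition 3.1.** *Let $R$ and $\xi$ be as above, and suppose that $R$ is not a subspace. Let $A\neq\emptyset$ be closed and $B$ be closed and convex, both invariant under $R$. Suppose that*

$$A\subset T_R^{(m)},\qquad B\subset T_R^{\flat(m)},\qquad \operatorname{conv}(B\cup\{a\})\subset A\quad\forall a\in A.$$

*Then there is a closed convex set $K$ with $0\in K$ and $K+R_-\subset K\subset R$ such that $T_K^{(m)}=A$ and $T_K^{\flat(m)}=B$.*

**Proof.** Let $Z(s)$ be the set of all $z\in\ker\xi$ such that

$$\|z\|\leqslant\log(1/s),\qquad\gamma(s)+s^mz\in R,\qquad\phi(\gamma(s)+s^mz)\geqslant s^{m+1}.$$

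Since $R$ is not a subspace, there is $e\in R\cap\ker\xi$ with $\phi(e)=1$. If $\gamma(s)+s^mz\in R$, then $z-\xi(z)v_p+se$ belongs to $Z(s)$, provided that its norm is at most $\log(1/s)$. Consequently,

$$\liminf_{s\to0^+}d(a,Z(s))=0\quad\forall a\in A\cap\ker\xi,\qquad\lim_{s\to0^+}d(b,Z(s))=0\quad\forall b\in B\cap\ker\xi .$$

Take a sequence $\{a_k\}\subset A\cap\ker\xi$ which clusters at every point of this set. Choose a sparse sequence $\{s_k\}$ and $z_k\in Z(s_k)$ with $\|z_k-a_k\|<1/k$.

If $B\neq\emptyset$, take a dense sequence $\{b_i\}$ in $B\cap\ker\xi$. Choose $r_k\in(0,1)$ decreasing strictly to $0$ such that $d(b_i,Z(s))<1/k$ whenever $i\leqslant k$ and $s\leqslant r_k$. Put

$$W(s)=\{z\in Z(s)\mid d(z,B)<1/k\}\qquad\text{for }r_{k+1}<s\leqslant r_k.$$

Put $W(s)=\emptyset$ if $B=\emptyset$ or $s>r_1$.

Let $P(s)$ consist of $\gamma(s)+s^mW(s)$, together with $\gamma(s_k)+s_k^mz_k$ when $s=s_k$. Define $K$ by (4). By Proposition 2.1(iii), all the sets to be compared are invariant under $\mathbb Rv_p$, so it suffices to compare them on $\ker\xi$. The construction thus gives $A\subset T_K^{(m)}$ and $B\subset T_K^{\flat(m)}$.

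We next prove that $T_K^{(m)}\subset A$. Let $w\in\ker\xi\setminus A$ and $2\varepsilon=d(w,A)$, and let $\sigma=\{t_n\}$ be any null sequence. Put

$$Q_n=\begin{cases}\operatorname{conv}(B\cup\{a_k\})+R&\text{if }s_k\in I(t_n),\\ B&\text{if }I(t_n)\text{ contains no }s_k.\end{cases}$$

This is a convex subset of $A$ which is invariant under $R$. If it is empty, (5) is vacuous and we take $\psi_n=0$. Otherwise, separation gives $\psi_n$ of norm one such that $\psi_n(z-w)\geqslant2\varepsilon$ for all $z\in Q_n$. The invariance forces $\psi_n\in R^+$.

Uniformly over $s\in I(t_n)$ and $\gamma(s)+s^mz\in P(s)$, we have $d(z,Q_n)\to0$ and $\|z\|\leqslant m\log(1/t_n)$. Hence

$$\psi_n(z-w)-t_n^{\alpha/2}\|z-w\|\geqslant2\varepsilon-o(1),$$

and (5) holds for large $n$. By Lemma 3.1 and (2), $w\notin T_K^{(m)}$.

Finally, let $w\in\ker\xi\setminus B$ and $2\varepsilon=\min\{1,d(w,B)\}$. Choose a null sequence for which no $I(t_n)$ contains an $s_k$. The same argument, with $Q_n=B$, gives $w\notin T_K^{\flat(m)}$. □

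The pair $A=B=\emptyset$ is realized by $K=\{0\}$. The following theorem describes all other pairs.

**Theorem 3.1** (*One order*). *Let $A\neq\emptyset$ and $B$ be closed subsets of the separable Banach space $X$, and put $R=\operatorname{rec}A\cap\operatorname{rec}B$. There is a convex set $K$ with $0\in K$, $T_K^{(m)}=A$ and $T_K^{\flat(m)}=B$ if and only if the following conditions hold:*

(i) *$B$ is convex, and $\operatorname{conv}(B\cup\{a\})\subset A$ for every $a\in A$;*

(ii) *$\pm v_p\in R$;*

(iii) *$A\subset T_R^{(m)}$ and $B\subset T_R^{\flat(m)}$;*

(iv) *if $A$ is a finite-dimensional subspace and all the $v_i$ belong to $\mathbb Rv_p$, then $B\neq\emptyset$.*

*The set $K$ can be chosen closed.*

**Proof.** Suppose that $K$ exists. Condition (i) follows from (2) and Proposition 2.1(i). Proposition 2.1(iii) gives $K\subset R_K\subset R$, and hence (ii) and (iii).

Under the hypotheses of (iv),

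$$R_K\subset\operatorname{rec}A=A\subset T_{R_K}^{(m)}=R_K.$$

Thus no nonzero linear functional on $A$ is nonnegative on $K$ and zero at $v_p$. Since $v_p\in\operatorname{cl}(\mathbb R_+K)$, it follows that $v_p$ is interior to $\mathbb R_+K$ relative to $A$. Therefore $\gamma(h)\in K$ for small $h$, and $0\in B$.

Conversely, assume (i)–(iv). By Proposition 3.1, we may suppose that $R$ is a subspace. Then $T_R^{(m)}\neq\emptyset$ forces all $v_i\in R$ and $T_R^{(m)}=R$. Hence $A=R$, and $B$ is $R$ or $\emptyset$. If $B=R$, take $K=R$. Let $B=\emptyset$.

*Case 1:* Some $v_q$ lies outside $\mathbb Rv_p$. Take the least such $q$, and choose $\pi\in X^*$ with $\pi(v_p)=0$ and $\pi(v_q)=1$. The cone $R'=\{r\in R\mid\pi(r)\geqslant0\}$ is not a subspace. Since $q<m$, we have $T_{R'}^{(m)}=R$. Apply Proposition 3.1 with $R'$.

*Case 2:* All the $v_i$ lie in $\mathbb Rv_p$, so that $\gamma=\tau v_p$. By (iv), $R$ is infinite-dimensional. Take a linearly independent dense sequence $\{z_k\}$ in $R\cap\ker\xi$. We choose $1>s_1>t_1>s_2>t_2>\cdots>0$ inductively. Given $s_k$, put

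$$y_k=\gamma(s_k)+s_k^mz_k,\qquad\delta_k=d(v_p,\operatorname{span}\{y_1,\dots,y_k\}).$$

Linear independence gives $\delta_k>0$. Choose $t_k\leqslant\delta_k/k$, and then $s_{k+1}$ so small that $\|y_{k+1}\|\leqslant t_k^{p+1}$.

Let $K=\operatorname{cl}\operatorname{conv}\{0,y_1,y_2,\dots\}\subset R$. Density of $\{z_k\}$ and Proposition 2.1(iii) give $T_K^{(m)}=R$. For large $k$,

$$d(\gamma(t_k),K)\geqslant\delta_k\tau(t_k)-t_k^{p+1}\geqslant(k/2-1)\,t_k^{p+1}.$$

Since $p+1\leqslant m$, this yields $T_K^{\flat(m)}=\emptyset$. □

Condition (iii) involves only the given data. It becomes explicit at order two, and also at higher orders when the later directions are free.

**Corollary 3.1.** *Let $v_1\neq0$, and let $A\subset X$ be nonempty and closed.*

(i) *$A=T_K^{(2)}$ for some convex $K\ni0$ if and only if $A+\mathbb Rv_1\subset A$ and $A+\mathbb R_+A\subset A$.*

(ii) *Let $m\geqslant3$. Then $A=T_K^{(m)}$ for some convex $K\ni0$ and some $v_2,\dots,v_{m-1}$ if and only if $A+\mathbb Rv_1\subset A$ and $A\subset\operatorname{cl}(\operatorname{rec}A-\operatorname{rec}A)$.*

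**Proof.** Put $R=\operatorname{rec}A$ and $E=\operatorname{cl}(R-R)$. If $\pm v_1\in R$, then $T_R^{(2)}=T_R^{\flat(2)}=R$. Also, $T_R^{(m)}\subset T_E^{(m)}\subset E$ for any directions. Necessity now follows from Theorem 3.1.

For sufficiency, apply Theorem 3.1 with $B=A$ if $A$ is a subspace, and with $B=\emptyset$ otherwise. In (ii), it remains to choose the directions. Let $\{r_k\}$ be dense in $R$, and put

$$v_2=\sum_{k\geqslant1}\frac{2^{-k}r_k}{1+\|r_k\|},\qquad v_i=0\quad(i\geqslant3).$$

For fixed $i,k$ and small $h$, we have $\gamma(h)+h^m(r_i-r_k)\in R$. Hence $T_R^{\flat(m)}=T_R^{(m)}=E$. □

**Example 3.1.** Let $C$ be the closed convex cone of nonincreasing sequences in $\ell^2$. The subspace $C-C$ contains all finitely supported sequences, so it is dense. Its elements have bounded variation, so it does not contain $a=((-1)^k/k)_{k\geqslant1}$. Thus $C$ and $a+C$ are disjoint. By Corollary 3.1(ii), the disconnected set

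$$A=\mathbb R\times\big(C\cup(a+C)\big)$$

is a third-order contingent set of a closed convex subset of $\mathbb R\times\ell^2$.

This cannot happen at order two or in finite dimensions. In those cases $A\subset\operatorname{rec}A-\operatorname{rec}A$, so any two of the convex sets $x+\operatorname{rec}A$, $x\in A$, intersect.

**Remark 3.1.** Separability cannot be omitted from Theorem 3.1. By (2), a contingent set of a convex set is a union of at most continuum many convex sets. Let $\mathcal H$ be a Hilbert space with an orthonormal basis $\mathcal E$ of larger cardinality, and put

$$A=\mathbb R\times\{(x,r)\in\mathcal H\times\mathbb R\mid r\geqslant d(x,\mathcal E)\}.$$

Conditions (i)–(iv) hold with $m=3$, $B=\emptyset$, $v_1=(1,0,0)$ and $v_2=(0,0,1)$. However, no convex subset of $A$ contains two of the points $(0,x,0)$ with $x\in\mathcal E$.

## 4. Prescribed tangent sets of successive orders

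Propositions 2.1 and 2.2 relate tangent sets of different orders. We now show that, in finite dimensions, there are no further relations between them.

**Theorem 4.1** (*Successive orders*). *Let $X$ be finite-dimensional and $v_1\neq0$. Let $A_1=B_1=C$ be a closed convex cone with nonempty interior, and let $B_j\subset A_j$, $2\leqslant j\leqslant m$, be closed sets, possibly empty. There is a closed convex set $K\ni0$ such that*

$$T_K^{(j)}=A_j\quad\text{and}\quad T_K^{\flat(j)}=B_j,\qquad j=1,\dots,m,$$

*if and only if the following conditions hold:*

(i) *each $B_j$ is convex, and $\operatorname{conv}(B_j\cup\{a\})\subset A_j$ for every $a\in A_j$;*

(ii) *$A_j\subset T_C^{(j)}$ and $B_j\subset T_C^{\flat(j)}$ for each $j$;*

(iii) *for $1\leqslant i<j\leqslant m$,*

$$B_j+\mathbb R_+(B_i-v_i)\subset B_j,\quad A_j+\mathbb R_+(B_i-v_i)\subset A_j,\quad B_j+\mathbb R_+(A_i-v_i)\subset A_j;$$

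(iv) *for $j<m$, $A_{j+1}=\emptyset$ if $v_j\notin A_j$, and $A_{j+1}=X$ if $v_j\in\operatorname{int}A_j$; the same holds with $B$ in place of $A$.*

**Proof.** If $K$ exists, then $K\subset C$ and $\operatorname{int}K\neq\emptyset$. The four conditions follow from (2) and Propositions 2.1 and 2.2.

Conversely, assume (i)–(iv). If $v_1$ is not a boundary point of $C$, then (iv) determines all the sets, and $K=C$ realizes them. Suppose that $v_1$ is a boundary point. Then $R=\operatorname{cl}(C+\mathbb Rv_1)$ has nonempty interior and differs from $X$. Take $\xi$ and $\phi\neq0$ as in Section 3, and choose $e\in\ker\xi$ with $e+U\subset R$.

Write $\hat A_j=A_j-v_j$ and $\hat B_j=B_j-v_j$. By (iii) with $i=1$, these sets are invariant under $R$ for $j\geqslant2$. Adding small positive multiples of $e$, we see that each of their points in $\ker\xi$ is a limit of interior points lying in $\ker\xi$.

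We first construct $K$. For $0<s<1$ and $2\leqslant l\leqslant m$, call $(s,l,z)$ *admissible* if

$$z\in\ker\xi,\quad\|z\|\leqslant\log(1/s),\quad\gamma(s)+s^lz\in C,\quad\phi(\gamma(s)+s^lz)\geqslant s^{m+1}.$$

Put $V(s,z)=z+U/\log(1/s)$.

Let $z\in\ker\xi\cap\operatorname{int}\hat B_l$. By (ii) and Proposition 2.2, there is $\delta>0$ such that $\gamma(s)+s^l(z+\delta U)\subset C$ for small $s$. Hence $\phi(\gamma(s)+s^lz)\geqslant\delta\|\phi\|s^l$. So, for all small $s$, the triple $(s,l,z)$ is admissible and $V(s,z)\subset\hat B_l$. The corresponding statement for $\hat A_l$ holds along a null sequence.

We can therefore choose admissible triples $(s_k,l_k,z_k)$ such that $\{s_k\}$ is sparse, $V(s_k,z_k)\subset\hat A_{l_k}$, and, for each $l\geqslant2$, the $z_k$ with $l_k=l$ cluster at every point of $\hat A_l\cap\ker\xi$. No triples are chosen if $A_2=\emptyset$. Let $P(s)$ consist of the following points:

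(a) $\gamma(s)+s^lz$, where $(s,l,z)$ is admissible and $V(s,z)\subset\hat B_l$;

(b) $\gamma(s_k)+s_k^{l_k}z_k$, if $s=s_k$;

(c) $\gamma(s)+s^{3/2}e$, if this point satisfies (3), as it does for all small $s$.

Let $K_0$ be the set (4), and put $K=K_0\cap C$. The points (c) give $v_1\in\operatorname{cl}(\mathbb R_+K_0)$. Since $R=R_-+\mathbb R_+v_1$, the convex cone $\mathbb R_+K_0$ is dense in $R$. It therefore contains $\operatorname{int}R\supset\operatorname{int}C$, and so $\operatorname{cl}(\mathbb R_+K)=C$. This settles $j=1$.

For $j\geqslant2$, it again suffices to compare the sets on $\ker\xi$. The points (a) and (b) lie in $K$, so $B_j\subset T_K^{\flat(j)}$ and $A_j\subset T_K^{(j)}$.

We next prove that $T_K^{(j)}\subset A_j$. Let $w\in\ker\xi\setminus\hat A_j$ and $2\varepsilon=\min\{1,d(w,\hat A_j)\}$. Let $\sigma=\{t_n\}$ be a null sequence, and fix a large $n$. If $I(t_n)$ contains no $s_k$, put $Q_l=\hat B_l$ for $1\leqslant l\leqslant m$. If it contains $s_k$, put $i=l_k$, $V=V(s_k,z_k)$ and

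$$Q_l=\begin{cases}\operatorname{conv}(\hat B_l\cup\{0\})&\text{if }l<i,\\ \operatorname{conv}(\hat B_l\cup V)&\text{if }l=i,\\ \hat B_l+\mathbb R_+V&\text{if }l>i.\end{cases}$$

Let $\Sigma_l$ be the convex cone generated by $\{0\}\cup\hat B_1\cup\dots\cup\hat B_{l-1}$. By (i), (iii) and (iv), $Q_l+\Sigma_l$ is a convex subset of $\hat A_l$.

Let $J\leqslant j$ be the largest index with $Q_J\neq\emptyset$. We choose a functional $\psi$ of norm one as follows.

- If $J=j$, choose it so that $\psi(z-w)\geqslant2\varepsilon$ on $Q_j+\Sigma_j$.
- If $J<j$, then $0\notin\operatorname{int}\hat A_J$, because otherwise (iv) would give $\hat A_j=X$. Choose $\psi$ to be nonnegative on $Q_J+\Sigma_J$.

In either case, $\psi$ is bounded below on $Q_J+\Sigma_J$. It is therefore nonnegative on $\Sigma_J$, and also on $V$ when $V$ is present and $i<J$. Using the maximality of $J$, we obtain

$$\psi\geqslant0\text{ on }\hat B_l\text{ for }l<j,\quad\text{and on }V\text{ if }V\text{ is present and }i<j;\tag{6}$$

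$$\psi(z-w)\geqslant2\varepsilon\quad\forall z\in Q_j.\tag{7}$$

In particular, $\psi\geqslant0$ on $C-v_1$. Thus $\psi\in R^+$ and $\psi(e)\geqslant1$.

We verify (5) with $\psi_n=\psi$. Put $\eta=t_n^{\alpha/2}$ and $\Lambda=m\log(1/t_n)$. Then $s\leqslant\eta^2$ on $I(t_n)$, and $\eta\Lambda^2\to0$. Denote the left side of (5) by $\Delta$. Consider first a point $y=\gamma(s)+s^lz$ of type (a) or (b).

If $l<j$, then (6) gives $\psi\geqslant0$ on $V(s,z)$, so $\psi(z)\geqslant1/\Lambda$. For large $n$,

$$\Delta/s^l\geqslant1/\Lambda-s\|w\|-\eta(\Lambda+\|w\|)\geqslant\varepsilon s\geqslant\varepsilon s^{j-l}.$$

If $l=j$, then $z\in Q_j$. If $l>j$, then $0\in Q_j$, by (iv) for type (a) and by the definition of $Q_j$ for type (b). In both cases, (7) gives, for large $n$,

$$\Delta/s^j\geqslant2\varepsilon-s\Lambda-\eta(\Lambda+\|w\|)\geqslant\varepsilon.$$

For a point of type (c) and large $n$,

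$$\Delta/s^{3/2}\geqslant1-s^{1/2}\|w\|-\eta(\|e\|+\|w\|)\geqslant\varepsilon s^{j-3/2}.$$

Thus Lemma 3.1 gives $w\notin L_{K_0}^j(\sigma)$. Since $\sigma$ is arbitrary and $K\subset K_0$, we conclude that $T_K^{(j)}\subset A_j$.

Finally, let $w\in\ker\xi\setminus\hat B_j$. Choose $\sigma$ so that no $I(t_n)$ contains an $s_k$. Then $Q_l+\Sigma_l\subset\hat B_l$ for every $l$, and the preceding argument applies with $\hat B_l$ in place of $\hat A_l$. Hence $T_K^{\flat(j)}\subset B_j$. □

Every relation in (iii) involves an adjacent set. As a result, contingent sets of successive orders can be prescribed almost independently.

**Corollary 4.1.** *Let $X$ be finite-dimensional, $m\geqslant3$ and $v_1\ne0$. Let $C\neq X$ be a closed convex cone with $\pm v_1\in C$ and $v_2\in\operatorname{int}C$. Let $A_2,\dots,A_m$ be closed sets invariant under $C$. Suppose that $A_2\subset C$ and that $v_j$ is a boundary point of $A_j$ for $2\leqslant j<m$. Then there is a closed convex set $K\ni0$ with $T_K^{(j)}=A_j$ for $j=2,\dots,m$.*

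**Proof.** We have $T_C^{(2)}=C$ and $T_C^{(j)}=X$ for $j\geqslant3$. Apply Theorem 4.1 with $B_j=\emptyset$ for $j\geqslant2$. □

## 5. Higher-order derivatives of $S$-convex mappings

Let $X$ and $Y$ be separable Banach spaces, and let $S\subset Y$ be a closed convex cone with nonempty interior. Fix $e\in Y$ with $e+U\subset S$.

A mapping $F:X\to2^Y$ is *$S$-convex* if $\operatorname{Graph}(F+S)$ is convex. A mapping $G$ with $0\in G(0)$ is *pseudo-Lipschitzian* at $(0,0)$ if there are $M>0$ and a neighborhood $W$ of $0$ such that

$$G(x)\cap W\subset G(x')+M\|x-x'\|U\quad\text{for all }x,x'\text{ near }0.$$

As in [9], the *$S$-directed $m$th-order contingent derivative* $D_S^{(m)}F(0,0,u_1,w_1,\dots,u_{m-1},w_{m-1})$ is the mapping whose graph is $T^{(m)}_{\operatorname{Graph}(F+S)}$ for the directions $v_i=(u_i,w_i)$.

We use the Robinson–Ursescu theorem in the following form (see [4, Chapter 5]). A mapping between Banach spaces with closed convex graph is pseudo-Lipschitzian at each point $(x,y)$ of its graph for which $x$ is interior to its domain.

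**Theorem 5.1** (*Prescribed derivatives*). *Let $m\geqslant2$, $u_1\in X\setminus\{0\}$ and $w_1\in Y$. Let $H:X\to2^Y$ have nonempty closed graph. There exist directions $(u_i,w_i)$, $2\leqslant i<m$, and an $S$-convex mapping $F$, with $0\in F(0)$ and $F+S$ pseudo-Lipschitzian at $(0,0)$, such that*

$$H=D_S^{(m)}F(0,0,u_1,w_1,\dots,u_{m-1},w_{m-1})$$

*if and only if the following conditions hold:*

(i) *$H(x)+S=H(x)$ and $H(x+\lambda u_1)=H(x)+\lambda w_1$ for all $x\in X$ and $\lambda\in\mathbb R$;*

(ii) *there is $M>0$ such that $H(x)\subset H(x')+M\|x-x'\|U$ for all $x,x'\in X$;*

(iii) *if $m=2$, then $H(x)+\lambda H(x')\subset H(x+\lambda x')$ for all $x,x'\in X$ and $\lambda\geqslant0$.*

**Proof.** Put $A=\operatorname{Graph}(H)$ and $R=\operatorname{rec}A$.

Suppose that $F$ exists, and let $K=\operatorname{Graph}(F+S)$. By Proposition 2.1(iii), $R$ contains $\pm(u_1,w_1)$ and $K\supset\{0\}\times S$. This gives (i), and Corollary 3.1(i) gives (iii).

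The pseudo-Lipschitz property yields $M'>0$ such that $0\in F(x)+S+M'\|x\|U$ for small $x$. Hence $(x,M'\|x\|e)\in K$ for small $x$, and so this vector belongs to $R$ for all $x$. Therefore

$$H(x)+M'\|x-x'\|e\subset H(x'),$$

which proves (ii).

Conversely, assume (i)–(iii). Since $e+U\subset S$, conditions (i) and (ii) show that $R$ contains $\pm(u_1,w_1)$ and the convex cone

$$\{(x,y)\mid y\in M\|x\|e+S\}.\tag{8}$$

In particular, $(0,e)\in\operatorname{int}R$. If $R=X\times Y$, then $H\equiv Y$, and we take $F\equiv Y$. Otherwise, $R$ is not a subspace.

For $m=2$, condition (iii) gives $A\subset R=T_R^{(2)}$. For $m\geqslant3$, take $(u_2,w_2)=(0,e)$ and let the later directions be zero, so that $T_R^{(m)}=X\times Y$. Choose $\xi_0\in X^*$ with $\xi_0(u_1)=1$. Apply Proposition 3.1 with $B=\emptyset$ and $\xi(x,y)=\xi_0(x)$, and let $F$ have the resulting set $K$ as its graph.

Since $\{0\}\times S\subset R_-$, we have $F+S=F$. Thus $F$ is $S$-convex and has the required derivative. By Proposition 2.1(iii), $K$ contains a point $(\bar x,\bar y)$ with $\xi_0(\bar x)>0$. From $K+R_-\subset K$ and (8), we get

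$$\operatorname{Dom}(F)\supset\{x\mid\xi_0(x)\leqslant\xi_0(\bar x)\}.$$

Hence $0$ is interior to $\operatorname{Dom}(F)$, and the Robinson–Ursescu theorem completes the proof. □

For a particular $H$, the mapping $F$ can sometimes be written down.

**Example 5.1.** Let $X=\mathbb R^2$, $Y=\mathbb R$, $S=\mathbb R_+$ and $\theta(t)=\log|t|\,\sin(\log|t|)$. Put

$$f(x_1,x_2)=x_1^2+x_1^3\sin\theta(x_1)+|x_2-x_1^3\theta(x_1)|,$$

where the products containing $\theta$ are taken to be zero at $x_1=0$. These products are $C^2$, with second derivatives of order $|x_1|\log^2|x_1|$. Hence $f$ is the maximum of two convex functions on a strip $|x_1|\leqslant\delta$.

Let $F(x)=\{f(x)\}$ on this strip and $F(x)=\emptyset$ elsewhere. Take $u_1=(1,0)$, $w_1=0$, $u_2=(0,0)$ and $w_2=1$. The function $\theta$ takes every real value at arbitrarily small $h>0$, and the sine is $1$-Lipschitz. Therefore

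$$\liminf_{h\to0^+}\frac{f(h,h^3x_2)-h^2}{h^3}=\inf_{r\in\mathbb R}\big(\sin r+|x_2-r|\big)=\sin x_2.$$

Since $f$ is Lipschitz near the origin, Proposition 2.1(iii) gives

$$D_S^{(3)}F(0,0,u_1,w_1,u_2,w_2)(x_1,x_2)=[\sin x_2,+\infty).$$

The proof of strong duality in [9] uses the convexity of the graph of the $m$th-order derivative. That convexity comes from the choice of directions pointing into the graph of $F+S$. Theorem 5.1 shows what remains when this choice is dropped: for $m\geqslant3$ and $u_1\neq0$, every Lipschitz mapping with nonempty closed graph and the invariances in (i) occurs as such a derivative.
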